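\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[round]{natbib}
\usepackage{enumitem}
\setlist{nosep,leftmargin=*}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\KL}{\operatorname{D}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}

\title{Exact Cancellation of Errors by Randomized Schedules\\ in Parallel Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
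\begin{document}
\maketitle

\begin{abstract}
A parallel sampler draws each batch of coordinates independently from conditional marginals, and so discards the dependence inside the batch. Li, Jin and Wei showed that a random schedule can make this error exponentially small where every deterministic schedule of the same depth has linear error. We ask whether the errors of different schedules can cancel \emph{exactly}. They can, even on full-support targets and with the target's own conditionals as kernels. For infinitely many $d$ we construct a full-support law on $d$ bits that a random choice among fixed schedules of at most three rounds generates with zero error, while every deterministic adaptive sampler with product kernels needs $\Omega(d^{1/4})$ rounds to bring the total-variation error below $0.99$. If the random choice is among adaptive policies, then for every $d\ge127$ three rounds are exact on a nonempty open set of laws on $d$ bits, almost all of which need $d$ deterministic rounds for exactness. Two randomized rounds are exact only on a null set of such laws. The schedule weights depend on the target and are not given in closed form. The mechanism is an overshoot: in a frustrated spin system, discarding one dependence makes the output favor likely states more than the target does, which offsets the errors of other schedules.
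\end{abstract}

\section{Introduction}
A masked diffusion model produces a sample by filling in batches of coordinates. Within a batch the coordinates are drawn independently, each from its conditional marginal given the earlier batches \citep{chen,lavenant}. When the batches are chosen deterministically, even as functions of the generated values, the forward divergence is a sum of nonnegative terms, one for each round \citep{wen}. No later round can repay what an earlier round has lost. Such a sampler is exact only if all of its batches are conditionally independent, so a generic law on $d$ bits needs $d$ rounds.

A random schedule escapes this accounting, because its output is a mixture. \citet{ljw} exhibit full-support targets on which every deterministic three-round sampler has divergence linear in the dimension, while a mixture of four schedules has exponentially small divergence. Each of their schedules approximates one component of a hidden mixture, and their error bound reflects the chance of mistaking one component for another. Under full support, such a mistake always has positive probability. One might therefore expect that randomization can shrink an error but never remove it.
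\begin{center}
\emph{Can the errors of several wrong schedules cancel exactly,\\ on a target that gives every string positive probability?}
\end{center}
The kernels must be the target's own conditional marginals, so the target appears on both sides of the equation: it has to be a fixed point of a nonlinear map. We show that three rounds suffice for such fixed points to exist far from every shallow deterministic sampler.

\begin{theorem}[Main result, informal]\label{thm:informal}
There is a constant $\gamma>0$ such that for all $n\ge2$ and $r\ge1$ some full-support law $p_{n,r}$ on $d=127nr$ bits has both of the following properties.
\begin{enumerate}
\item Drawing a fixed schedule of at most three rounds from a suitable distribution, and running it with the conditional marginals of $p_{n,r}$, produces exactly $p_{n,r}$.
\item Every deterministic adaptive sampler with $T<n$ rounds and arbitrary product kernels has an output law $q$ with
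\[
\KL(p_{n,r}\|q)\ge2\gamma r(n-T)/n^4,\qquad
\TV(p_{n,r},q)\ge1-e^{-\gamma r(n-T)/n^4}.
\]
\end{enumerate}
\end{theorem}
The formal statement is Theorem~\ref{thm:main}.

\paragraph{What the cancellation shows.}
Three choices of parameters are of interest. With $n=4$, the three-round error is linear in $d$ for deterministic samplers and zero for a randomized one. The target then consists of independent copies of one law on $508$ bits, so a hidden component shared across the sample is not needed. With $r=1$, deterministic exactness takes at least $d/127$ rounds. With $r=Ln^3$ for a large constant $L$, every deterministic sampler with at most $n/2=\Omega(d^{1/4})$ rounds has total-variation error above $0.99$.

\paragraph{The mechanism: an overshoot.}
We start from an Ising model on the eight vertices of a cube with all six faces frustrated. Two schedules generate it exactly at every temperature. Within its symmetry class, their average contracts every perturbation to first order, except a change of temperature. Exact cancellation thus reduces to balancing one number. Drawing all coordinates at once makes the output too hot. Frustration supplies a schedule that makes it too cold, because one four-spin correlation \emph{weakens} as the coupling grows. A mixture of these schedules then has a fixed point near the Ising law. We make that correlation accessible to a schedule by storing the spins as the syndrome of a Hamming code.

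\paragraph{Further results.}
\begin{itemize}
\item \emph{Open sets.} For every $d\ge127$, a random choice of adaptive three-round policy, with target-dependent weights, is exact on a nonempty open set of laws on $d$ bits. Almost all of these laws need $d$ deterministic rounds for exactness (Theorem~\ref{thm:open}).
\item \emph{Two rounds.} For $d\ge3$, the laws on $d$ bits that two randomized rounds generate exactly form a null set (Theorem~\ref{thm:null}), so three rounds is optimal for an open set. The separation of Theorem~\ref{thm:informal} does hold with two rounds if some coordinates take $32$ values (Proposition~\ref{prop:two}).
\item \emph{Self-distillation.} Retraining a model on its own parallel samples need not remove dependence, even when the schedule law damps every interaction near independence (Corollary~\ref{cor:distill}).
\end{itemize}

\paragraph{Related work.}
The closest work is \citet{ljw}, whose sampling model we adopt. They ask how small the mixture error can be at a fixed depth, and on our targets it is zero. Their construction is explicit and uses two random bits; ours has unspecified constants and a library of exponential size. \citet{wu} shows that on the balanced slice a fixed positive divergence takes $\Theta(\log\log d)$ randomized rounds, against the $\Theta(\log^2d)$ deterministic rounds of \citet{wen}, and gives a full-support extension. As recounted by \citet{wu}, the first version of \citet{ljw} also separates three randomized rounds from $\Omega(d/\log d)$ \emph{nonadaptive} rounds at a prescribed accuracy. Our upper bounds have zero error, and our lower bounds allow adaptivity.

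\citet{webb} show that exactness requires conditionally independent batches when each batch is a function of the values already written, and note that they do not exclude cancellation across reveal paths in general. \citet{amin} repair a two-bit random-order sampler exactly by sharpening its kernels; we keep the true kernels. \citet{han} linearizes the sampling map at product laws and conjectures that its iterates lose all dependence. We linearize at a dependent law and obtain a counterexample for general schedule laws. Linear codes appear as hard targets in \citet{chen}, and \citet{wu} uses symmetrized schedules to reduce the error to a few statistics. The frustrated cube is a classical object \citep{derrida}.

\paragraph{Organization.}
Section~\ref{sec:model} fixes the model and introduces syndrome targets. Section~\ref{sec:three} proves the main theorem. Section~\ref{sec:two} treats two rounds, and Section~\ref{sec:open} constructs the open sets. One determinant computation is deferred to the appendix.

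\section{Sampling model}\label{sec:model}
All targets have full support on a finite product space. We write $\KL$ for Kullback--Leibler divergence in nats, $\TV$ for total-variation distance, and $\Aff(p,q)=\sum_x\sqrt{p(x)q(x)}$. We use the standard inequalities $\KL(p\|q)\ge-2\log\Aff(p,q)$ and $\TV(p,q)\ge1-\Aff(p,q)$.

\paragraph{Deterministic adaptive samplers.}
At a history $h$ of committed values, a \emph{policy} $A$ selects a nonempty batch $B(h)$ of unrevealed coordinates. These are drawn independently from kernels $K_{j,h}$ and committed. The output law is $q_{A,K}$. A $T$-round policy finishes within $T$ rounds on every path. A \emph{fixed schedule} is a policy whose batches do not depend on the values. We write $q_A[p]$ for the output under the \emph{true kernels} $K_{j,h}=p(X_j\mid h)$. It has full support and is a rational function of $p$.

\paragraph{Randomized samplers.}
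A \emph{randomized adaptive sampler} draws a policy $A$ with probability $\pi_A$ and runs it with the true kernels. It is a \emph{randomized fixed sampler} if it uses only fixed schedules. The weights are real numbers and may depend on $p$. The sampler is \emph{exact} if
\[
\sum_A\pi_A\,q_A[p]=p.
\]
Requiring true kernels is essential, since every law is a mixture of point masses.

\paragraph{Affinity along the reveal tree.}
Our lower bound uses the following argument of \citet[Appendix~A.1]{ljw}.
\begin{lemma}[Pathwise affinity bound]\label{lem:tree}
Suppose that $\Aff\bigl(p(X_{B(h)}\mid h),\bigotimes_{j\in B(h)}K_{j,h}\bigr)\le e^{-c(h)}$ at every history, and that the numbers $c(h)$ sum to at least $C$ along every complete path. Then $\Aff(p,q_{A,K})\le e^{-C}$.
\end{lemma}
\begin{proof}
Let $\alpha(h)$ be the affinity between the two laws of the completion of $h$. Then
$\alpha(h)=\sum_y\bigl(p(y\mid h)\prod_jK_{j,h}(y_j)\bigr)^{1/2}\alpha(h,y)\le e^{-c(h)}\max_y\alpha(h,y)$. Iterate from the root.
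\end{proof}

\paragraph{Syndrome targets.}
Let $\cZ=\F_2^7$. A \emph{block} has one bit $x_v$ for each of the $127$ nonzero vectors $v\in\cZ$. Its \emph{syndrome} is $\sigma(x)=\sum_vx_vv$, and the elements of $\ker\sigma$ are the \emph{codewords} of the Hamming code. A \emph{density} is a positive function $f$ on $\cZ$ with uniform average one, and we put
\[
p_f(x)=2^{-127}f(\sigma(x)).
\]
These are precisely the full-support laws that are invariant under adding codewords. Running a fixed schedule $s$ commutes with adding a fixed vector to the target. Hence $q_s[p_f]=p_{\Phi_sf}$ for a density $\Phi_sf$.

\begin{lemma}[Schedules acting on syndromes]\label{lem:lift}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $U=U_1\sqcup U_2\subset\cZ$ be linearly independent, with $U_2$ possibly empty. The schedule $(U^c,U_1,U_2)$ selects a uniform coset of $\operatorname{span}U$. It then draws the coordinates of a point of that coset in the basis $U$, first the batch $U_1$ and then the batch $U_2$, using the true kernels of $f$ restricted to the coset.
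\item For independent characters $\chi_1,\dots,\chi_k$ of $\cZ$ with $0\le k\le5$, some two-round schedule satisfies $\Phi_sf=\prod_{i\le k}(1+\E_f[\chi_i]\chi_i)$ for all $f$. The one-round schedule gives $\Phi_sf=1$.
\item Every affine bijection $\tau$ of $\cZ$ permutes the schedules through its linear part, and $\Phi_{\tau s}(f\circ\tau^{-1})=(\Phi_sf)\circ\tau^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A bit is conditionally fair whenever it belongs to a codeword supported on the unrevealed coordinates. In particular, all first-round kernels are fair.

(a) The set $U^c$ has at least $120$ elements, so it spans $\cZ$, and the partial syndrome $z'$ after the first round is uniform. The target's conditional law of $x_U$ is proportional to $f(z'+\sum_{v\in U}x_vv)$. Moving $z'$ within its coset only complements some of these bits.

(b) Let $N$ be the common kernel of the characters, so that $\dim N\ge2$. Choose $v_i$ with $\chi_j(v_i)=-1$ exactly when $i=j$. Leave $\{v_1,\dots,v_k\}\cup(N\setminus\{0\})$ for the last round. This set spans $\cZ$, so the target's syndrome still has density $f$ given the earlier values. Given those values, the bit $x_{v_i}$ determines $\chi_i(\sigma(x))$. The $k$ characters are therefore drawn independently with their means under $f$. Each nonzero element of $N$ lies in a codeword of weight three inside $N$. The other bits of the last round are thus fair and contribute a uniform element of $N$.

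(c) If $\tau(z)=Lz+z'$, permute the coordinates by $v\mapsto Lv$ and add any vector with syndrome $z'$.
\end{proof}

\section{Exact sampling in three rounds}\label{sec:three}
\paragraph{The construction.}
Identify the group $\cZ$ with the spin configurations $(a,b)\in\{\pm1\}^4\times\{\pm1\}^4$ modulo a global sign. Functions on $\cZ$ become even functions of the spins, and characters become monomials of even degree. A bit $x_v$ flips a set of spins. Put
\[
M=\begin{pmatrix}0&1&1&1\\1&0&1&-1\\1&-1&0&1\\1&1&-1&0\end{pmatrix},\qquad
H(a,b)=b^\top Ma,\qquad
f_J=\frac{e^{JH}}{\cosh(3J)\cosh^3J}\quad(J>0).
\]
We have $MM^\top=M^\top M=3\,\Id$. The interaction graph, with an edge $b_ia_j$ for each $i\ne j$, is a cube. The seed of our targets is a density $f_\star$ close to some $f_J$, and we write $p_\star=p_{f_\star}$. Fix an injective function $u:\cZ\to[-1,1]$ with mean zero under $f_\star$. For $n$ blocks with syndromes $z_1,\dots,z_n$, define
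\begin{equation}\label{eq:target}
p_n=p_\star^{\otimes n}\cdot\Bigl(1+\frac{\delta}{n^2}\sum_{i<j}u(z_i)u(z_j)\Bigr),\qquad
p_{n,r}=p_n^{\otimes r}.
\end{equation}

\begin{theorem}[Exact three-round separation]\label{thm:main}
There are a density $f_\star$ and constants $\delta,\gamma>0$ such that, for all $n\ge2$ and $r\ge1$, the law $p_{n,r}$ has full support and has an exact three-round randomized fixed sampler. Moreover, every deterministic policy $A$ with $T<n$ rounds and all product kernels $K$ satisfy
\begin{equation}\label{eq:lower}
\Aff(p_{n,r},q_{A,K})\le\exp\bigl(-\gamma r(n-T)/n^4\bigr).
\end{equation}
\end{theorem}

\paragraph{Proof outline.}
We first show that two exact schedules control every symmetric perturbation of $f_J$ except a change of $J$ (Lemma~\ref{lem:tangent}). Two other schedules err in opposite directions along that change (Lemma~\ref{lem:overshoot}). The implicit function theorem then yields the seed, as a positive mixture of outputs that span all functions on $\cZ$ (Proposition~\ref{prop:seed}). This spanning property lets us absorb weak couplings between blocks by correlating their schedules (Proposition~\ref{prop:couple}). Finally, a deterministic sampler loses the coupling of two blocks whenever it completes them in the same round, which gives \eqref{eq:lower}.

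\subsection{Two exact schedules leave one direction free}
For every $a$, the four entries of $Ma$ are odd and their squares sum to $12$. Their absolute values are therefore $3,1,1,1$ in some order, and
\[
f_J(a,b)=\prod_{i=1}^4\bigl(1+b_im_i(a)\bigr),\qquad m_i(a)=\tanh\bigl(J(Ma)_i\bigr).
\]
So $f_J$ is a density, $a$ is uniform, and the $b_i$ are independent given $a$. The same holds with the two sides exchanged.

Let $\Phi_b$ be the map of the two-round schedule in Lemma~\ref{lem:lift}(a) with $U_1$ the four single flips of $b$, and define $\Phi_a$ likewise. Then
\begin{equation}\label{eq:phib}
(\Phi_bf)(a,b)=\prod_{i=1}^42\Pr\nolimits_f(b_i\mid a),\qquad
\Phi_af_J=\Phi_bf_J=f_J.
\end{equation}
Put $\Phi_0=\frac12(\Phi_a+\Phi_b)$. Write $\E_J$ for expectation under $f_J$, and let $\widetilde H=H-\E_JH=\partial_J\log f_J$.

Let $G$ be the group of signed permutations of the spins that preserve $H$ and each of the two sides. It acts on $\cZ$ by affine bijections and commutes with $\Phi_a$ and $\Phi_b$. Let $\mathcal I$ be the space of $G$-invariant functions with $\E_Jg=0$, equipped with the inner product $\E_J[gg']$.

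\begin{lemma}[One free direction]\label{lem:tangent}
There is a self-adjoint operator $\Pi$ on $\mathcal I$ such that
\[
\Phi_0\bigl(f_J(1+\epsilon g)\bigr)=f_J\bigl(1+\epsilon\Pi g+O(\epsilon^2)\bigr),
\qquad \ker(\Pi-\Id)=\R\widetilde H.
\]
\end{lemma}
\begin{proof}
Replacing $f_J$ by $f_J(1+\epsilon g)$ multiplies $\Pr(b_i\mid a)$ by $(1+\epsilon\E_J[g\mid a,b_i])/(1+\epsilon\E_J[g\mid a])$. By \eqref{eq:phib}, the linearization of $\Phi_b$ is
\[
\Pi_bg=\sum_{i=1}^4\bigl(\E_J[g\mid a,b_i]-\E_J[g\mid a]\bigr).
\]
Each summand is an orthogonal projection. Their ranges are orthogonal because the $b_i$ are independent given $a$. Thus $\Pi_b$ is an orthogonal projection, and every function in its range is affine in $b$ for fixed $a$. The analogous statements hold for $\Pi_a$.

A fixed vector $g$ of $\Pi=\frac12(\Pi_a+\Pi_b)$ lies in both ranges, since $\langle g,\Pi g\rangle=\frac12(\|\Pi_ag\|^2+\|\Pi_bg\|^2)$. Being even, it has the form $c+b^\top Na$. We show that invariance forces $N$ to be a multiple of $M$.

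For $\{i,j,k,l\}=\{1,2,3,4\}$, orthogonality of rows $i$ and $j$ reads
\begin{equation}\label{eq:face}
M_{ik}M_{jk}=-M_{il}M_{jl}.
\end{equation}
Hence the edge signs multiply to $-1$ around each face of the cube. A permutation of $\{1,2,3,4\}$, applied to both sides, yields a signing with the same face products. Faces generate all cycles, so the two signings differ by sign changes at vertices. Every such permutation therefore lifts to an element of $G$, which permutes the twelve terms $e_{ij}=M_{ij}b_ia_j$ of $H$ according to their indices. This action is transitive, so $N$ is a multiple of $M$ off the diagonal. A lift of the transposition $(kl)$ maps $e_{ik}e_{jk}e_{ji}$ to $e_{il}e_{jl}e_{ji}$. By \eqref{eq:face}, these are opposite multiples of $b_ia_i$, so $N_{ii}=0$.

It follows that $g\in\R\widetilde H$. Conversely, differentiating $\Phi_0f_J=f_J$ in $J$ gives $\Pi\widetilde H=\widetilde H$.
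\end{proof}

\subsection{A third schedule overshoots}
Call the mean of $\widetilde H$ under $\Phi_sf_J$ the \emph{drift} of the schedule $s$. The one-round schedule outputs the uniform density, so its drift is $-\E_JH=-3\tanh(3J)-3\tanh J<0$.

\begin{lemma}[Overshoot]\label{lem:overshoot}
For some $J>0$, there is a three-round schedule $s_+$ with positive drift.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lift}(a) to the flip sets
\[
U_1=\bigl\{\{a_3\},\{a_4\}\bigr\},\qquad U_2=\bigl\{\{b_1,b_2\},\{b_3\},\{b_4\}\bigr\}.
\]
None of these flips moves $a_1$, so we may represent every state with $a_1=1$. The four cosets are then indexed by $a_2$ and $b_1b_2$. Under $f_J$, the vector $(a_2,a_3,a_4)$ is uniform and
\[
\E_J[b_1b_2\mid a]=m_1m_2=\tanh\bigl(J(a_2+a_3+a_4)\bigr)\tanh\bigl(J(1+a_3-a_4)\bigr).
\]
With $t_k=\tanh(kJ)$, this function takes the following values.
\[
\begin{array}{c|cccc}
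(a_3,a_4)&(+,+)&(+,-)&(-,+)&(-,-)\\\hline
a_2=+&t_1t_3&t_1t_3&-t_1^2&-t_1^2\\
a_2=-&t_1^2&-t_1t_3&t_1^2&-t_1t_3
\end{array}
\]
Given the coset, the law of $(a_3,a_4)$ is proportional to $1+b_1b_2m_1m_2$. The first row depends only on $a_3$ and the second only on $a_4$, so these two spins are independent given the coset. Given $a$ and $b_1b_2$, the spins $b_1,b_3,b_4$ are also independent. The last two rounds therefore reproduce $f_J$ within each coset.

Averaging each row shows that the cosets have density $1+\kappa\chi$ under $f_J$, where
\[
\chi=a_1a_2b_1b_2,\qquad \kappa(J)=\tfrac12t_1(t_3-t_1).
\]
The schedule selects a uniform coset, so $\Phi_{s_+}f_J=f_J/(1+\kappa\chi)$. The conditional mean of $\widetilde H=\partial_J\log f_J$ on a coset is $\partial_J\log(1+\kappa\chi)$. Averaging over the four cosets gives the drift
\[
\tfrac12\,\partial_J\log(1-\kappa^2)=-\frac{\kappa\kappa'}{1-\kappa^2}.
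\]
The function $\kappa$ is positive for $J>0$ and tends to zero as $J\to\infty$. Hence $\kappa'(J)<0$ for some $J$.
\end{proof}

\subsection{A nearby law is an exact mixture}
Fix $J$ as in Lemma~\ref{lem:overshoot}. Let $\cS$ be the set of all fixed schedules on one block with at most three rounds.

\begin{proposition}[The seed]\label{prop:seed}
There are a nonconstant density $f_\star$ and a strictly positive probability vector $\pi$ on $\cS$ such that
\[
\sum_{s\in\cS}\pi_s\Phi_sf_\star=f_\star
\qquad\text{and}\qquad
\operatorname{span}\{\Phi_sf_\star:s\in\cS\}=\R^{\cZ}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:lift}(c), the drift is constant on $G$-orbits of schedules. Take the uniform law on the orbit of $s_+$ and the point mass on the one-round schedule, and mix a little of the uniform law on $\cS$ into each. This gives strictly positive, $G$-invariant probability vectors $\lambda^1$ and $\lambda^0$ whose average drifts are positive and negative, respectively. Put $\lambda^\theta=\theta\lambda^1+(1-\theta)\lambda^0$ and $\Psi_\theta=\sum_s\lambda_s^\theta\Phi_s$. The map $\Psi_\theta$ preserves $G$-invariant densities.

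Let $\mathcal N$ be the orthogonal complement of $\widetilde H$ in $\mathcal I$. For $g\in\mathcal N$ and small $\epsilon\ne0$, set $f=f_J(1+\epsilon g)$ and
\[
\Gamma(\epsilon,g,\theta)=\frac{(1-\epsilon)\Phi_0f+\epsilon\Psi_\theta f-f}{\epsilon f_J}\in\mathcal I.
\]
The numerator is analytic and vanishes at $\epsilon=0$. So $\Gamma$ extends analytically, with
\[
\Gamma(0,g,\theta)=(\Pi-\Id)g+\frac{\Psi_\theta f_J}{f_J}-1.
\]
By Lemma~\ref{lem:tangent}, $\Pi-\Id$ maps $\mathcal N$ bijectively onto itself. The inner product of $\Gamma(0,g,\theta)$ with $\widetilde H$ is the average drift of $\lambda^\theta$. This is a nonconstant affine function of $\theta$ with a zero $\theta_0\in(0,1)$. Consequently $\Gamma(0,g_0,\theta_0)=0$ for some $g_0\in\mathcal N$, and the derivative in $(g,\theta)$ at this point is an isomorphism $\mathcal N\times\R\to\mathcal I$.

The implicit function theorem gives a zero $(g_\epsilon,\theta_\epsilon)$ near $(g_0,\theta_0)$ for every small $\epsilon>0$. Then $f_\star=f_J(1+\epsilon g_\epsilon)$ is a fixed point of $(1-\epsilon)\Phi_0+\epsilon\Psi_{\theta_\epsilon}$, a mixture in which every schedule has positive weight.

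It remains to prove the spanning property. By edge transitivity, each edge character $\chi_e=b_ia_j$, $i\ne j$, has mean $\pm\E_JH/12\ne0$ under $f_J$. For small $\epsilon$, its mean $c_e$ under $f_\star$ is also nonzero, and in particular $f_\star$ is nonconstant. Fix a Hamiltonian cycle of the cube. Every even monomial equals $\prod_{e\in E}\chi_e$ for a subset $E$ of the eight edges of this cycle. Replacing $E$ by its complement in the cycle if necessary, we may assume $|E|\le4$. The characters in $E$ are independent, since $E$ is a forest. By Lemma~\ref{lem:lift}(b), each product $\prod_{e\in E'}(1+c_e\chi_e)$ with $E'\subseteq E$ is an output. By inclusion--exclusion, their span contains $\prod_{e\in E}\chi_e$.
\end{proof}

\subsection{Weakly coupled blocks remain exact}
\begin{proposition}[Absorbing weak couplings]\label{prop:couple}
There is a constant $\Lambda\ge1$ with the following property for every $n$. Let $P=p_\star^{\otimes n}$, and let $\varphi=\sum_{\emptyset\ne I\subseteq[n]}\varphi_I(z_I)$ be a function of the syndromes with $\E_P\varphi=0$ and
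\[
\eta:=\sum_I|I|\Lambda^{|I|}\|\varphi_I\|_\infty\le10^{-4}.
\]
Then $p=P\cdot(1+\varphi)$ has an exact three-round randomized fixed sampler.
\end{proposition}
\begin{proof}
For one block, draw $S\sim\pi$ and then draw $Z$ with density $\Phi_Sf_\star$, so that $Z$ has density $f_\star$. Define $Q:\R^\cS\to\R^\cZ$ by
\[
(Qw)(z)=\E[w(S)\mid Z=z]=\sum_s\pi_sw(s)\frac{(\Phi_sf_\star)(z)}{f_\star(z)}.
\]
By Proposition~\ref{prop:seed}, $Q$ is onto and $Q1=1$. Choose a linear right inverse $R$ with $R1=1$, and let $\Lambda$ be its operator norm for the supremum norms.

From now on $(S,Z)$ consists of $n$ independent copies of this pair. A tuple $s\in\cS^n$ defines a three-round schedule by running its entries simultaneously. Write $q_s[p]=q_s[P]\cdot(1+\rho)$. Both laws are invariant under adding codewords to blocks, so $\rho$ is a function of $(s,z)$. Since $q_s[P]=\bigotimes_iq_{s_i}[p_\star]$, the weights $w(s)\prod_i\pi_{s_i}$ produce $p$ exactly when
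\begin{equation}\label{eq:weights}
\E\bigl[w(S)(1+\rho(S,Z))\mid Z\bigr]=1+\varphi(Z).
\end{equation}
Any solution has total weight one, because $p$ and all $q_s[p]$ are probability laws. We need a positive solution.

\emph{A norm for local terms.} For a function $F$ of $(s,z)$, let $\|F\|_\Lambda$ be the infimum of $\sum_I\Lambda^{|I|}\|F_I\|_\infty$ over all decompositions $F=\sum_{I\subseteq[n]}F_I(s_I,z_I)$. This norm is submultiplicative, and $\|\varphi\|_\Lambda\le\eta$. Let $h_t$ be the part of $x$ that $s$ reveals before round $t$. For each coordinate $c$ and each $t\le3$, put
\[
Y_t=\E_P[\varphi\mid h_t],\qquad
D_{c,t}=\ind\{s\text{ draws }c\text{ in round }t\}\bigl(\E_P[\varphi\mid h_t,x_c]-Y_t\bigr).
\]
These are functions of $(s,z)$, again by invariance under codewords. Applying Bayes' rule to each kernel gives
\[
1+\rho=\prod_{c,t}\Bigl(1+\frac{D_{c,t}}{1+Y_t}\Bigr).
\]
Blocks are independent under $P$. The contribution of $\varphi_I$ to $Y_t$ or $D_{c,t}$ therefore depends only on $(s_I,z_I)$, and its contribution to $D_{c,t}$ vanishes unless $c$ belongs to a block in $I$. Hence $\|Y_t\|_\Lambda\le\eta$ and $\sum_{c,t}\|D_{c,t}\|_\Lambda\le2\cdot3\cdot127\,\eta=762\eta$. Expanding $(1+Y_t)^{-1}$ as a geometric series, we obtain
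\[
\|\rho\|_\Lambda\le\exp\bigl(762\eta/(1-\eta)\bigr)-1\le\tfrac14.
\]

\emph{Solving for the weights.} Let $\mathcal W$ be the range of $R^{\otimes n}$; it contains the constant $1$. Define an operator on $\mathcal W$ by
\[
L_Fw=R^{\otimes n}\,\E[w(S)F(S,Z)\mid Z=\cdot\,].
\]
If $F$ depends only on the blocks in $I$, then $L_F=(R^{\otimes I}Q_F)\otimes(RQ)^{\otimes I^c}$, where $Q_F$ acts on the blocks in $I$ and has norm at most $\|F\|_\infty$. The operator $RQ$ is the identity on the range of $R$. On $\mathcal W$, the blocks outside $I$ thus cost nothing, and $L_F$ has norm at most $\Lambda^{|I|}\|F\|_\infty$. By linearity in $F$,
\[
\|L_Fw\|_\infty\le\|F\|_\Lambda\|w\|_\infty\qquad\text{for all $F$ and all $w\in\mathcal W$.}
\]
So $\Id+L_\rho$ is invertible on $\mathcal W$, and
\[
w=1+(\Id+L_\rho)^{-1}(L_\varphi1-L_\rho1)
\]
satisfies $\|w-1\|_\infty\le\frac43(\eta+\frac14)<1$. Thus $w>0$. Applying $Q^{\otimes n}$ to the identity $w+L_\rho w=1+L_\varphi1$ gives \eqref{eq:weights}.
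\end{proof}

Take $\delta=10^{-4}/\Lambda^2$ in \eqref{eq:target}. The coupling in $p_n$ has mean zero and $\eta\le\binom n2\cdot2\Lambda^2\delta/n^2\le10^{-4}$. So $p_n$ has full support and an exact three-round randomized fixed sampler. Running $r$ independent copies of that sampler simultaneously proves the first assertion of Theorem~\ref{thm:main}.

\subsection{Every deterministic sampler pays for the coupling}
Put $\epsilon=\delta/n^2$ and $u_i=u(z_i)$. Let $V_\star$ be the least conditional variance of $u(\sigma(X))$ under $p_\star$, over all partial assignments of a block that leave some coordinate unrevealed. Changing any one coordinate changes the syndrome, and $u$ is injective, so $V_\star>0$.

\begin{lemma}[Cost of completing blocks together]\label{lem:round}
Let $h$ be a partial assignment for $p_n$, and let $B$ be a batch that completes at least $2k$ previously incomplete blocks. Then every product law $\nu$ on $B$ satisfies
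\[
\Aff\bigl(p_n(X_B\mid h),\nu\bigr)\le\exp\bigl(-k\epsilon^2V_\star^4/800\bigr).
\]
\end{lemma}
\begin{proof}
Assume $k\ge1$. Write $p_h$ and $P_h$ for $p_n$ and $p_\star^{\otimes n}$ conditioned on $h$. Under $P_h$ the $u_i$ are independent; denote their means by $\bar u_i$ and their variances by $V_i\le1$. Expanding \eqref{eq:target} about these means gives
\[
\frac{p_h}{P_h}=1+\sum_i\alpha_i(u_i-\bar u_i)+\frac{\epsilon}{C}\sum_{i<j}(u_i-\bar u_i)(u_j-\bar u_j),
\]
where $C=1+\epsilon\sum_{i<j}\bar u_i\bar u_j$ and $\alpha_i=(\epsilon/C)\sum_{j\ne i}\bar u_j$. We have $|C-1|\le\delta/2$, $|\alpha_i|\le2\epsilon n$ and $p_h\le2P_h$. Under $p_h$, the mean of $u_i$ is $\mu_i=\bar u_i+\alpha_iV_i$. Since $|\alpha_i\alpha_j|\le4\delta\epsilon$, any two incomplete blocks satisfy
\[
\Cov_{p_h}(u_i,u_j)=(\epsilon/C-\alpha_i\alpha_j)V_iV_j\ge\epsilon V_\star^2/2.
\]

Choose $k$ disjoint ordered pairs $(i,j)$ of blocks completed by $B$, and define a function of the batch by
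\[
g=\sum_{(i,j)}(u_i-\mu_i)(u_j-\E_\nu u_j).
\]
The first factors are centered under $p_h$, so $\E_{p_h}g\ge k\epsilon V_\star^2/2$. Under $\nu$ the summands are independent, centered and bounded by $4$, so $\E_\nu g=0$ and $\E_\nu g^2\le16k$. Under $P_h$ they are independent, with means at most $4\epsilon n$ in absolute value. Hence
\[
\E_{p_h}g^2\le2\bigl(16k+(4\epsilon nk)^2\bigr)\le36k.
\]
Let $\xi=p_n(X_B\mid h)$. Factoring $\xi-\nu=(\sqrt\xi-\sqrt\nu)(\sqrt\xi+\sqrt\nu)$ and applying Cauchy--Schwarz,
\[
k\epsilon V_\star^2/2\le\E_\xi g-\E_\nu g\le\bigl\|\sqrt\xi-\sqrt\nu\bigr\|_2\,(6+4)\sqrt k.
\]
The claim follows from $\Aff(\xi,\nu)=1-\frac12\|\sqrt\xi-\sqrt\nu\|_2^2$.
\end{proof}

At any history for $p_{n,r}$, the target's law of the batch and the sampler's law both factor over the $r$ copies of $p_n$. The bounds of Lemma~\ref{lem:round} therefore multiply. If one copy has $n_t$ blocks completed in round $t$, then $\sum_{t\le T}\lfloor n_t/2\rfloor\ge(n-T)/2$ on every path. Lemma~\ref{lem:tree} now gives \eqref{eq:lower} with $\gamma=\delta^2V_\star^4/1600$. This completes the proof of Theorem~\ref{thm:main}.

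The same bound shows that these targets need large libraries. By subadditivity of the square root, a mixture of $m$ policies with $T$ rounds has affinity at most $\sqrt m$ times the right side of \eqref{eq:lower}. An exact three-round sampler for $p_{4,r}$ must therefore use at least $e^{\gamma r/128}$ policies.

\subsection{Dependence can survive self-distillation}
\citet[Section~3.1]{han} studies the iteration $p\mapsto\sum_s\pi_sq_s[p]$, which describes perfect retraining of a model on its own samples. For a set $B$ of coordinates, let $\rho_B$ be the probability that the last batch meeting $B$ meets it in exactly one coordinate. If $\rho_B<1$ whenever $|B|\ge2$, Han shows that iterates started near a full-support product law converge to a product law. Han conjectures that the total correlation, the divergence of a law from the product of its marginals, tends to zero without the closeness assumption. For general schedule laws this is false.

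\begin{corollary}[A dependent fixed point]\label{cor:distill}
On $127$ bits, there is a law on fixed three-round schedules with $\rho_B<1$ for all $|B|\ge2$ whose iteration has a full-support fixed point with positive total correlation.
\end{corollary}
\begin{proof}
Take $\pi$ and $p_\star$ from Proposition~\ref{prop:seed}. The one-round schedule has positive weight, so $\rho_B<1$. The law $p_\star$ has fair marginals and is not uniform, so it is not a product.
\end{proof}
The schedule law here is not a uniformly random order, and we do not settle the conjecture in that case.

\section{Two rounds}\label{sec:two}
One round with true kernels always outputs the product of the marginals, so cancellation needs at least two. Our construction needs a third round only for the overshoot, and larger coordinates remove that need.

\begin{proposition}[Two rounds with larger coordinates]\label{prop:two}
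Theorem~\ref{thm:main} holds with an exact two-round randomized fixed sampler, for a different seed and different constants, if each block has six $32$-valued coordinates in addition to its $127$ bits.
\end{proposition}
\begin{proof}
For $1\le i<j\le4$, let $W_{ij}\subset\cZ$ be the subgroup of flips preserving $a_ia_j$ and $b_ib_j$. It has $32$ elements. Add a coordinate with values in each $W_{ij}$, and add these six values to the syndrome. Let $p_f$ have density $f\circ\sigma$ with respect to the uniform law.

The new coordinates have uniform marginals. Parts (a) and (b) of Lemma~\ref{lem:lift} remain valid when they are drawn in the first round. Part (c) remains valid for $\tau\in G$, whose linear part permutes the subgroups $W_{ij}$. The schedule that leaves only the $W_{12}$ coordinate for the second round selects a uniform coset of $W_{12}$ and samples exactly within it. Its output at $f_J$ is $f_J/(1+\kappa\chi)$, so it can replace $s_+$.

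Every other schedule singled out in the proof of Proposition~\ref{prop:seed} has at most two rounds. That proof therefore applies with $\cS$ the set of two-round schedules. In Proposition~\ref{prop:couple}, the constant $762$ becomes $2\cdot2\cdot133<762$. Changing any coordinate still changes the syndrome, so $V_\star>0$ and the proof of the lower bound is unchanged.
\end{proof}

For binary coordinates, exactness in two rounds is confined to special targets.

\begin{theorem}[Two rounds are almost never exact]\label{thm:null}
For $d\ge3$, the laws on $\{0,1\}^d$ that have an exact two-round randomized sampler form a Lebesgue-null subset of the simplex.
\end{theorem}
Appendix~\ref{app:null} gives the proof.

\section{Robustness}\label{sec:open}
A deterministic sampler with fewer than $d$ rounds draws two coordinates together at some history. If it is exact, with any product kernels, then those coordinates are conditionally independent under the target. This is one of finitely many nontrivial polynomial conditions, so almost every law on $d$ bits needs $d$ deterministic rounds for exactness. With randomization and adaptivity together, exactness in three rounds can survive every small perturbation of the target.

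\begin{theorem}[An open set of exactly sampled laws]\label{thm:open}
For every $d\ge127$, there is a nonempty open subset of the simplex on $\{0,1\}^d$ in which every law has an exact three-round randomized adaptive sampler.
\end{theorem}
\begin{proof}
We use an elementary fact twice. Suppose a point is a strictly positive convex combination of finitely many points that affinely span the ambient space. Then it is interior to their convex hull, and this remains true after a small perturbation of all the points.

Label the $d$ coordinates by nonzero vectors $v_1,\dots,v_d\in\cZ$, the first $127$ of them distinct. Extend $\sigma$ accordingly and put $p_f=2^{-d}f\circ\sigma$. Extend each $s\in\cS$ by drawing the extra coordinates in the first round. These coordinates are jointly uniform under $p_f$. Conditioning on them translates $f$ and leaves the first-round kernels fair. By Lemma~\ref{lem:lift}(c), the output is still $p_{\Phi_sf}$.

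By Proposition~\ref{prop:seed}, every density $f$ near $f_\star$ is interior, among densities, to the convex hull of $\{\Phi_sf:s\in\cS\}$. Choose such an $f$ for which $p=p_f$ satisfies two further conditions.
\begin{enumerate}[label=(\roman*)]
\item Any two coordinates have nonzero covariance given any assignment to all the others.
\item If $v_i,v_j,v_k$ are linearly independent and $h$ assigns all other coordinates, then
\[
\Cov_p(X_i,X_j\mid h)\sum_{x_i,x_j}(-1)^{x_i+x_j}p(X_k=1\mid h,x_i,x_j)\ne0.
\]
\end{enumerate}
Condition (i) says that $f(z)f(z+v_i+v_j)\ne f(z+v_i)f(z+v_j)$ for all $z$. The expression in (ii) is a nonzero rational function of the values of $f$ at eight distinct points. Both conditions thus hold for almost every $f$.

We claim that the outputs $q_A[p]$ of all three-round policies affinely span the simplex. Let $g$ have the same mean under all of them; we must show that $g$ is constant.

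First reveal every coordinate except $i$ and $j$. Compare two policies that differ at just one resulting history $h$, where one draws $i,j$ together and the other draws them in turn. Their conditional output laws differ by $-\Cov_p(X_i,X_j\mid h)(-1)^{x_i+x_j}$. By (i), all mixed second differences of $g$ vanish, so $g(x)=g_0+\sum_kg_kx_k$.

Now fix $k$, choose $i,j$ with $v_i,v_j,v_k$ independent, and reveal every other coordinate first. At one history, compare the continuations $(\{i,j\},\{k\})$ and $(\{i\},\{j,k\})$. The second preserves all three conditional marginals. The first preserves those of $i$ and $j$, and shifts that of $k$ by the negative of the expression in (ii). Hence $g_k=0$, which proves the claim.

Adding an element of $\ker\sigma$ preserves $p$ and permutes the three-round policies. The uniform average of their outputs is therefore $p_{f'}$ for some density $f'$. Since $f$ is interior to the hull of the $\Phi_sf$, we can write $f=\theta f'+(1-\theta)\sum_s\lambda_s\Phi_sf$ with $\theta\in(0,1)$ and $\lambda$ a probability vector. So $p$ is a strictly positive convex combination of all the outputs $q_A[p]$. These outputs depend continuously on the target, so every law $p'$ near $p$ lies in the convex hull of its own outputs $q_A[p']$.
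\end{proof}

\section{Discussion}
For a deterministic sampler, exactness is a list of conditional independences in the target. For a randomized sampler, it is the condition that the origin lie in the convex hull of the policies' errors. The first condition is destroyed by a generic perturbation. The second can be stable, and for binary targets three rounds is the first depth at which this happens. The absence of conditional independences is therefore not enough to rule out exact sampling in a constant number of rounds.

Our results concern existence. We have not estimated $\gamma$ or the size of the open sets, and we make no claim about learned predictors. We also leave several questions open. Can two rounds give an exact separation on a full-support binary target? Can the errors of a uniformly random order cancel on a full-support target? Is adaptivity needed in Theorem~\ref{thm:open}? Finally, can the exponent $1/4$ be raised toward one while the randomized sampler stays exact?

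\section*{AI Statement}
This paper, including its proofs, was produced by Claude (Anthropic). No proof relies on machine computation.

\begingroup\small\raggedright
\endgroup

\appendix
\section{Proof that two rounds are almost never exact}\label{app:null}
\begin{proof}[Proof of Theorem~\ref{thm:null}]
Use $\pm1$ coordinates, and write $x^I=\prod_{i\in I}x_i$. A two-round policy is determined by its nonempty first batch $S$. Consider the square matrix
\[
\Delta_{I,S}(p)=\E_{q_S[p]}X^I-\E_pX^I,\qquad\emptyset\ne I,S\subseteq[d].
\]
The weights of an exact sampler form a nonzero vector in its kernel. Its determinant is a rational function of $p$, so it suffices to find one target at which the determinant is nonzero.

Take $p=2^{-d}(1+\epsilon\sum_{|I|\ge2}x^I)$ with $\epsilon>0$ small. The first batch is drawn uniformly. Each $j\notin S$ is then drawn with mean
\[
\frac{\epsilon\sum_{\emptyset\ne B\subseteq S}x^B}{1+\epsilon\sum_{B\subseteq S,\,|B|\ge2}x^B}.
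\]
Let $y\in\{0,1\}^d$ be the indicator vector of $S$. Expanding in $\epsilon$ gives
\begin{align*}
\Delta_{I,S}&=-\epsilon F_I(y)+O(\epsilon^2),&
F_I(y)&=1-\sum_{j\in I}(1-y_j)y^{I\setminus j}\qquad(|I|\ge2),\\
\Delta_{\{j\},S}&=-\epsilon^2F_{\{j\}}(y)+O(\epsilon^3),&
F_{\{j\}}(y)&=(1-y_j)\sum_{B\subseteq[d]\setminus j,\ |B|\ge2}y^B.
\end{align*}
Put $F_\emptyset=\prod_i(1-y_i)$, which vanishes for $y\ne0$. We show that the $2^d$ functions $F_I$ span all functions on $\{0,1\}^d$. Those with $I\ne\emptyset$ then form a basis for the functions on $y\ne0$, and the determinant is nonzero for small $\epsilon$.

Work modulo the span of the $F_I$ with $|I|\ge2$. This imposes the relations $|I|y^I\equiv\sum_{j\in I}y^{I\setminus j}-1$. Let $\bar y_I$ be the average of $y_i$ over $i\in I$. Induction on $|I|$ gives
\begin{equation}\label{eq:reduce}
y^I\equiv\bar y_I-\sum_{k=2}^{|I|}\frac1k\qquad(I\ne\emptyset).
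\end{equation}
Every function is thus equivalent to an affine one, and it remains to obtain all affine functions.

For nonempty $B$ and $j\notin B$, \eqref{eq:reduce} gives $(1-y_j)y^B\equiv(\bar y_B-y_j+1)/(|B|+1)$. Summing over $B$, we get
\[
F_{\{j\}}\equiv c_d\bigl(\bar y_{[d]\setminus j}-y_j+1\bigr)
=c_d\Bigl(\frac d{d-1}\bigl(\bar y_{[d]}-y_j\bigr)+1\Bigr),
\]
where $c_d>0$ because $d\ge3$. Summing over $j$ yields the constants, and subtracting them yields every difference $\bar y_{[d]}-y_j$. Finally, \eqref{eq:reduce} and $\sum_{k=1}^d(-1)^k\binom dk=-1$ show that $F_\emptyset$ is equivalent to a constant minus $\bar y_{[d]}$. All affine functions are therefore in the span.
\end{proof}

\end{document}
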